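# Co-Occurring Directions Beyond Matrices: A Gaussian Width Law for Deterministic Streaming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic sketches for sums of streamed vectors. Frequent directions and co-occurring directions can be recompressed any number of times without weakening their guarantees, so they need no more words than a one-shot summary needs bits. We show that this property does not rely on the singular value decomposition. For any set $\mathcal U$ of updates and any set $\mathcal Q$ of linear queries, there is a deterministic, fully mergeable sketch with error $\varepsilon$ and $O(w(\mathcal U)\,w(\pm\mathcal Q)/\varepsilon+\log n)$ words, where $w$ is the Gaussian width and $n$ is the stream length. For updates in a Euclidean ball and error in an arbitrary norm, the number of words matches the metric entropy lower bound, up to constants and an additive logarithm. Together with a lower bound, our theorem gives the exact order of the bit complexity of sparse and multi-view approximate matrix multiplication over a wide range of parameters. The results concern memory only; the sketches use precomputed tables.

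## 1 Introduction

Many statistics in machine learning are sums over a data set that is too large to keep. A covariance matrix is a sum of terms $xx^\top$, the cross-covariance of two views is a sum of terms $xy^\top$, and three or more views give a sum of rank-one tensors. Such a sum must be maintained in small memory and later tested in directions that were unknown while the data was read.

We consider the general form of this task. Fix compact sets $\mathcal U,\mathcal Q\subset\mathbb R^D$ of updates and queries. A deterministic algorithm reads $u_1,\dots,u_n\in\mathcal U$ once, and at every time $t$ it must report a vector $a$ with
$$\max_{q\in\mathcal Q}\Big|\Big\langle q,\;a-\frac1t\sum_{i\le t}u_i\Big\rangle\Big|\le\varepsilon. \tag{1}$$
Approximate matrix multiplication (AMM) with spectral error is the case where both sets consist of the rank-one matrices of unit norm.

Misra and Gries (1982) solved the case of coordinate vectors by repeatedly shrinking their counters. Liberty (2013) carried this idea to covariance matrices with frequent directions (FD); see also Ghashami et al. (2016). Mroueh, Marcheret and Goel (2017) carried it to AMM with co-occurring directions (COD). Luo, Chen, Xie and Ye (2021) sharpened the error bound of COD, proved a matching packing lower bound, and gave a variant for sparse rows that saves time but uses the same space. Their lower bound also applies to algorithms that see all the data at once. Hence, up to the word length, streaming costs nothing for AMM. They ask whether these ideas extend to other statistical models.

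For general problems the standard tool is merge-and-reduce (Bentley and Saxe 1980), in which errors add up along a tree. For example, Karnin and Liberty (2019) keep $O(\varepsilon^{-1}\sqrt d\log^2n)$ points of $\mathbb R^d$ to sketch a moment tensor of fixed order. Wang et al. (2026) remove such overheads for clustering and subspace embeddings, using random sampling and problem-specific encodings. Bulánek et al. (2026) treat general linear queries by matrix factorization, with a randomized guarantee for each single query. Deterministic linear sketches accumulate no error, but already for coordinate queries they need $\Omega(\varepsilon^{-2})$ measurements (Nelson, Nguyen and Woodruff 2012).

We show that a shrinkage algorithm exists for every pair $(\mathcal U,\mathcal Q)$. Let $\kappa=w(\mathcal U)\,w(\pm\mathcal Q)/\varepsilon$.

- **A general bound.** Problem (1) can be solved with $O(\kappa+\log n)$ words (Theorems 1 and 2). The sketch tolerates $n$ rounds of arbitrary weighted averaging, which includes every merge tree.
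- **Optimality for every norm.** If $\mathcal U$ is the Euclidean ball, the packing lower bound is attained for every $\mathcal Q$, up to the word length, a constant factor in $\varepsilon$, and an additive logarithm (Theorem 3).
- **Exact orders.** With a lower bound (Theorem 4), we obtain $\Theta(\varepsilon^{-1}d\log n)$ bits for any fixed number of views, and $\Theta(\varepsilon^{-1}\sqrt{sd\log(ed/s)}\,\log n)$ bits for AMM with $s$-sparse rows. Theorem 5 gives the parameter ranges.

Standard Gaussian covering estimates give a one-shot summary of $O(\kappa)$ bits. Using it as a black box costs $O(\kappa\log^2 n)$ bits for a stream and $O(\kappa n)$ bits for $n$ rounds of averaging. Our result reduces both to $O(\kappa\log n)$ when $\log n\le\kappa\le n$, and this is optimal in general. As in space lower bounds, we count only the data-dependent memory. The transition tables are exponentially large, and we make no claim about running time.

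Section 2 fixes the notation and the model. Section 3 constructs the sketch. Section 4 proves the lower bound, Section 5 treats sparse and multi-view data, and Section 6 concludes. Three lemmas are proved in the appendix.

## 2 Notations and Preliminaries

We set up notation, recall the mechanism of COD, and collect the known results that we use.

### 2.1 Notations

Logarithms are natural unless a base is shown, and $c,C,C_0$ denote positive absolute constants. We write $\|x\|$ for the Euclidean norm and put
$$K=\operatorname{conv}\mathcal U,\quad L=\operatorname{conv}(\pm\mathcal Q),\quad R=\max_{q\in\mathcal Q}\|q\|,\quad \|x\|_{\mathcal Q}=\max_{q\in\mathcal Q}|\langle q,x\rangle|.$$
The gauge of a symmetric convex set $T$ is $\gamma_T(x)=\inf\{t>0:x\in tT\}$, so $|\langle x,y\rangle|\le\|x\|_{\mathcal Q}\,\gamma_L(y)$. The Gaussian width of a compact set is $w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian. Shannon entropy, mutual information and relative entropy are written $\mathsf H$, $\mathsf I$ and $\mathsf{KL}$.

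We assume that $\mathcal Q$ spans $\mathbb R^D$. Otherwise we project the updates onto its span, which does not increase their width.

### 2.2 Co-Occurring Directions

COD reads the rows of $\mathbf X,\mathbf Y\in\mathbb R^{n\times d}$ and keeps matrices $\mathbf A,\mathbf B$ with $O(m)$ rows.

**Lemma 1** (Luo et al. 2021). *For every $j<m$, the output of COD satisfies*
$$\|\mathbf X^\top\mathbf Y-\mathbf A^\top\mathbf B\|_2\le\frac{1}{m-j}\Big(\|\mathbf X\|_F\|\mathbf Y\|_F-\sum_{i\le j}\sigma_i(\mathbf X^\top\mathbf Y)\Big).$$

We generalize the case $j=0$. Its proof keeps an error bound $\Delta$ and shows that shrinkage never increases $\|\mathbf A^\top\mathbf B\|_*+m\Delta$, where $\|\cdot\|_*$ is the nuclear norm. Thus every increase in the error is paid for by a decrease in a convex potential.

### 2.3 Sketching Algorithms for Linear Queries

An **$(\varepsilon,n)$-sketch with $b$ bits** has at most $2^b$ states at each level $0,\dots,n$ and three deterministic operations.

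- *Encode* maps an update to a level-$0$ state that represents it.
- *Mix* takes finitely many states of level $j-1$ and convex weights. It returns a state of level $j$ that represents the corresponding convex combination.
- *Decode* maps a state to a vector within $\varepsilon$, in $\|\cdot\|_{\mathcal Q}$, of the vector it represents.

Mixing a single state raises its level, so states of different levels can be combined. Such a sketch solves (1) with $b+O(\log n)$ bits. It is fully mergeable in the sense of Agarwal et al. (2013) on inputs of at most $n$ items. Weighted streams need one more register for the total weight.

### 2.4 Gaussian Tools

**(F1)** (See Vershynin 2018.) A compact set $T$ contains a Euclidean $\delta$-net of size at most $\exp(Cw(T)^2/\delta^2)$, by Sudakov's inequality. A 1-Lipschitz map does not increase the width, by the Sudakov–Fernique inequality. A finite subset $T$ of the unit ball has $w(T)\le\sqrt{2\log|T|}$. The $s$-sparse unit vectors of $\mathbb R^d$ have width at most $C\sqrt{s\log(ed/s)}$.

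**(F2)** (Brascamp and Lieb 1976.) A Gaussian with covariance $\sigma^2I$, conditioned on a convex set, has covariance at most $\sigma^2I$.

**(F3)** (Guo, Shamai and Verdú 2005; Eldan 2013; see Klartag and Lehec 2024.) Let $\xi$ be a log-concave random vector, and let $Y_t=\sqrt t\,\xi+Z$ with $Z$ an independent standard Gaussian. Put $A_t=\operatorname{Cov}(\xi\mid Y_t)$ and $\mathrm{mmse}(t)=\mathbb E\operatorname{tr}A_t$. Then
$$\mathsf I(\xi;Y_t)=\frac12\int_0^t\mathrm{mmse}(t')\,dt',\qquad \mathrm{mmse}'(t)=-\mathbb E\operatorname{tr}A_t^2.$$

**(F4)** (Artstein, Milman and Szarek 2004.) If the Euclidean unit ball is covered by $e^h$ balls of $\|\cdot\|_{\mathcal Q}$-radius $\varepsilon$, then $L$ is covered by at most $e^{Ch}$ Euclidean balls of radius $C\varepsilon$.

**(F5)** (Talagrand 1996.) Every random vector $\xi$ can be coupled with a standard Gaussian $\zeta$ so that $\mathbb E\|\xi-\zeta\|^2\le2\,\mathsf{KL}(\xi\,\|\,\zeta)$. The coupling can be built from successive quantile maps, so it depends measurably on parameters.

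## 3 Shrinkage for Arbitrary Updates and Queries

In this section we replace the nuclear norm by a potential defined on the whole table of possible states. In Sections 3.1 and 3.2 we assume that $L$ is covered by at most $e^k$ Euclidean unit balls, where $k\ge1$, and that $R\ge1$.

### 3.1 The Algorithm

A *certificate* is a pair $z=(a,r)\in\mathbb R^D\times[0,\infty)$. It is *valid* for $x$ if $\|x-a\|_{\mathcal Q}\le r$. We say that $(a',r')$ *dominates* $(a,r)$ if
$$\|a'-a\|_{\mathcal Q}\le r'-r.$$
Domination is transitive and preserves validity. A convex combination of valid certificates is valid for the same combination of the vectors. A set $P'$ dominates a set $P$ if every element of $P$ is dominated by some element of $P'$.

Let $v=2\sqrt k$, and let $G=(g,\,v+g_0)$, where $(g,g_0)$ is standard Gaussian in $\mathbb R^D\times\mathbb R$. For a compact set $P$ of certificates, define
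$$F(P)=\mathbb E\max_{z\in P}\langle G,z\rangle.$$
Since $\langle \mathbb EG,(a,r)\rangle=vr\ge0$, we have
$$F(\operatorname{conv}P)=F(P),\qquad F(P)\ge v\max_{(a,r)\in P}r,\qquad F(P)\ge w(P). \tag{2}$$
Adding $h$ to every radius adds $vh$ to $F$.

By (2), averaging does not increase the potential, and the potential bounds the error of every state. It remains to find an operation $\operatorname{Shrink}(P)$ that replaces $P$ by a small dominating set while hardly increasing $F$. Lemma 5 provides it.

> **Algorithm 1: Gaussian Shrinkage**
>
> 1. Before reading any data, set $P_0=\operatorname{Shrink}(\mathcal U\times\{0\})$ and $P_j=\operatorname{Shrink}(\operatorname{conv}P_{j-1})$ for $j=1,\dots,n$. The states of level $j$ are the elements of $P_j$.
> 2. **Encode** $u$ as an element of $P_0$ that dominates $(u,0)$.
> 3. **Mix** states $z_i\in P_{j-1}$ with weights $c_i$ by returning an element of $P_j$ that dominates $\sum_ic_iz_i$.
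> 4. **Decode** $(a,r)$ as $a$.

### 3.2 Analysis of the Shrinkage Step

For a finite set $P$, let $z(y)$ be the element that maximizes $\langle y,z\rangle$. It is unique for almost every $y$. The *cell* $\mathcal C_z$ is the set of $y$ for which $z$ is a maximizer, and it is a convex cone.

We use two lemmas about cells. In both, $\widetilde G=G+\tau Z$, where $\tau>0$ and $Z$ is an independent standard Gaussian.

**Lemma 2.** *Let $G\sim\mathcal N(\theta,I)$, let $\mathcal C$ be a convex cone of positive measure, and put $\mu=\mathbb E[G-\theta\mid G\in\mathcal C]$. Then*
$$\mathsf{KL}\big(\mathrm{Law}(\widetilde G\mid G\in\mathcal C)\,\big\|\,\mathrm{Law}(\widetilde G)\big)\le\frac{\|\mu\|^2}2+\frac{\|\mu\|^2+\langle\theta,\mu\rangle}2\log(1+\tau^{-2}).$$

**Lemma 3.** *Every finite set $P$ of certificates satisfies $\mathbb E\|z(\widetilde G)-z(G)\|\le3\tau F(P)$.*

Neither bound involves the dimension or the measure of a cell. The proof of Lemma 2 combines an identity for cones with a monotonicity argument from stochastic localization; compare Eldan, Mikulincer and Zhai (2020).

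The next lemma is the main step. We shrink until no move decreases a penalized potential. Stationarity then forces most cells to have short barycenters, and Lemmas 2 and 3 show that their certificates form few clusters.

**Lemma 4.** *Let $8e^{-k/2}\le\eta\le\frac12$, and put*
$$\tau=\frac{\eta^3}{384Rv},\qquad\Lambda=12k+14k\log(1+\tau^{-2}).$$
*Every set $P$ of $N$ certificates is dominated by a set $P'$ with*
$$F(P')\le e^{3\eta}F(P),\qquad |P'|\le N/2+4e^{2\Lambda}.$$

*Proof.* **Step 1: the variational problem.** Write $P=\{z_1,\dots,z_N\}$. Among all tuples in which $z_i'=(a_i',r_i')$ dominates $z_i$, minimize
$$F(\{z_1',\dots,z_N'\})-\frac{\eta v}N\sum_ir_i'.$$
The objective is continuous, and by (2) it is at least $(1-\eta)v\max_ir_i'$. Since $\|\cdot\|_{\mathcal Q}$ is a norm, its sublevel sets in the feasible region are compact. Hence a minimizer exists.

Let $P^*$ be the set of distinct points of the minimizer, let $N_z$ be the multiplicity of $z\in P^*$, and put $F^*=F(P^*)$. Comparing with the original tuple and using (2) gives
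$$F^*\le F(P)/(1-\eta). \tag{3}$$
If $|P^*|=1$ we are done. Otherwise $F^*\ge w(P^*)>0$.

Move all copies of one point $z$ in a direction $(x,1)$ with $\|x\|_{\mathcal Q}\le1$. This preserves feasibility, so the right derivative of the objective is nonnegative. Ties have probability zero, and dominated convergence yields
$$\mathbb E\big[\mathbf 1_{G\in\mathcal C_z}\,(\langle g,x\rangle+v+g_0)\big]\ge\eta vN_z/N. \tag{4}$$
In particular, every cell has positive measure. Let
$$\mu_z=(m_z,b_z)=\mathbb E[(g,g_0)\mid G\in\mathcal C_z].$$
By (4), $\langle m_z,x\rangle\ge-(v+b_z)$ for every $x$ in the polar of $L$. Therefore
$$m_z\in(v+b_z)L. \tag{5}$$

**Step 2: at most $N/2$ points are bad.** Let $\mathcal Y$ be the set of centers of the covering of $L$, and put $\delta=\eta F^*/(4Rv)$. Call $z\in P^*$ *good* if it satisfies the following two conditions, and *bad* otherwise:

1. $|b_z|\le v$, and $|\langle m_z,y\rangle|\le v\|y\|$ for all $y\in\mathcal Y$.
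2. $\Pr[\,\|z(\widetilde G)-z\|\le\delta\mid G\in\mathcal C_z]\ge\frac12$.

The vector $\mu_{z(G)}$ is a conditional expectation of a standard Gaussian. By Jensen's inequality, its component in any fixed unit direction has moment generating function at most $e^{t^2/2}$. So condition 1 fails for $z(G)$ with probability at most
$$2(e^k+1)e^{-v^2/2}\le4e^{-k}\le\eta^2/16.$$
By Lemma 3 and Markov's inequality, condition 2 fails for $z(G)$ with probability at most $6\tau F^*/\delta=\eta^2/16$.

Now sum (4) with $x=0$ over the bad points and apply the Cauchy–Schwarz inequality:
$$\frac{\eta v}{N}\sum_{z\text{ bad}}N_z\le\sqrt{\frac{\eta^2}8(v^2+1)}\le\frac{\eta v}2.$$
Hence there are at most $N/2$ bad points.

**Step 3: the good points form few clusters.** Let $z$ be good. By (5), $m_z\in2vL$, so $\|m_z-2vy\|\le2v$ for some $y\in\mathcal Y$. The component of $m_z$ orthogonal to $y$ therefore has length at most $2v$. Its component along $y$ has length at most $v$ by condition 1. Thus
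$$\|\mu_z\|^2\le6v^2,\qquad\langle\mathbb EG,\mu_z\rangle=vb_z\le v^2.$$
Lemma 2 bounds the relative entropy of the cell $\mathcal C_z$ by $\Lambda$.

The event $\mathcal E_z=\{\|z(\widetilde G)-z\|\le\delta\}$ depends only on $\widetilde G$ and has conditional probability at least $\frac12$. Data processing gives
$$\Lambda\ge\tfrac12\log(1/\Pr[\mathcal E_z])-\log2,$$
so $\Pr[\mathcal E_z]\ge e^{-2\Lambda}/4$. Points at distance more than $2\delta$ have disjoint events. A maximal family of good points with pairwise distances above $2\delta$ therefore has at most $4e^{2\Lambda}$ members. Call these points the centers.

**Step 4: merging.** Keep the centers and the bad points, add $4R\delta$ to every radius, and call the result $P'$. A good point $(a,r)$ lies within $2\delta$ of some center $(a',r')$, and
$$\|a'-a\|_{\mathcal Q}+r-r'\le2R\delta+2\delta\le4R\delta.$$
So $P'$ dominates $P^*$, and hence $P$. Finally, by (3),
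$$F(P')\le F^*+4Rv\delta=(1+\eta)F^*\le\frac{1+\eta}{1-\eta}F(P)\le e^{3\eta}F(P).\qquad\square$$

**Lemma 5.** *Suppose that $k\ge C_0\log(2nR)$. Every compact set $P$ of certificates is dominated by a finite set $\operatorname{Shrink}(P)$ with*
$$F(\operatorname{Shrink}(P))\le e^{1/(n+1)}F(P),\qquad\log|\operatorname{Shrink}(P)|=O(k\log(nkR)).$$

*Proof.* If $F(P)=0$, then $P$ is a single point by (2). Otherwise put $\zeta=1/(n+1)$ and $\delta_0=\zeta F(P)/(4Rv)$. By (F1) and (2), $P$ contains a $\delta_0$-net of at most $2^J$ points, where $J=\lceil CkR^2n^2\rceil$. Adding $2R\delta_0$ to the radii of this net gives a set that dominates $P$ and has potential at most $(1+\zeta/2)F(P)$.

Apply Lemma 4 to this set $J$ times with $\eta=\zeta/(6J)$. Since $1/\eta=O(kR^2n^3)$, the condition $\eta\ge8e^{-k/2}$ holds when $C_0$ is large enough. The potential grows by a further factor of at most $e^{3\eta J}=e^{\zeta/2}$. The final size is at most $1+8e^{2\Lambda}$, and $\Lambda=O(k\log(nkR))$. $\square$

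### 3.3 Error Bound and Complexity Analysis

We now remove the normalization of $L$ and state the main result.

**Theorem 1.** *Suppose that $L$ is covered by at most $e^k$ Euclidean balls of radius $\rho\le R$, and that $k\ge C_0\log(2nR/\rho)$. Then there is an $(\varepsilon,n)$-sketch with*
$$\varepsilon=\frac{2\rho\,w(\mathcal U)}{\sqrt k}\qquad\text{and}\qquad O\big(k\log(nkR/\rho)\big)\text{ bits}.$$

*Proof.* Rescale $\mathcal Q$ so that $\rho=1$, and run Algorithm 1. By induction on the level, every state is valid for the vector it represents. We have $F(\mathcal U\times\{0\})=w(\mathcal U)$. So (2) and Lemma 5 give, for every $j\le n$,
$$2\sqrt k\max_{(a,r)\in P_j}r\le F(P_j)\le e^{(j+1)/(n+1)}w(\mathcal U)\le e\,w(\mathcal U).$$
This proves the error bound. Lemma 5 also bounds $\log|P_j|$. $\square$

**Theorem 2** (Gaussian width law). *For all $\mathcal U$, $\mathcal Q$, $\varepsilon>0$ and $n\ge2$, there is an $(\varepsilon,n)$-sketch with $O(k\log(nk))$ bits, where*
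$$k=O\Big(\frac{w(\mathcal U)\,w(\pm\mathcal Q)}{\varepsilon}+\log n\Big).$$

*Proof.* By (F1), the covering hypothesis of Theorem 1 holds with $\rho=\min\{R,\,Cw(L)/\sqrt k\}$. Since $w(L)\ge\sqrt{2/\pi}\,R$, we have $R/\rho=O(\sqrt k)$. Take $k$ to be a large constant multiple of $w(\mathcal U)w(L)/\varepsilon+\log n$. Then $k\ge C_0\log(2nR/\rho)$, and the error is at most $2Cw(\mathcal U)w(L)/k\le\varepsilon$. $\square$

For AMM both widths are $O(\sqrt d)$. With $\varepsilon=1/m$, Theorem 2 recovers the $O(md)$ words of COD whenever $\log n\le md$. The theorem can also be applied after any change of coordinates $(\mathcal U,\mathcal Q)\mapsto(\mathbf T\mathcal U,\mathbf T^{-\top}\mathcal Q)$.

For Euclidean updates, Theorem 1 matches the packing bound for every choice of queries.

**Theorem 3.** *Let $\mathcal U$ be the Euclidean unit ball, let $\|\cdot\|_{\mathcal Q}$ be any norm, and let $0<\varepsilon\le R$. Let $e^{h}$ be the smallest size of an $\varepsilon$-net of $\mathcal U$ in this norm, with points in $\mathcal U$.*

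1. *Every deterministic summary with error $\varepsilon/2$ needs at least $h$ bits, even for a single update.*
2. *There is a $(2\varepsilon,n)$-sketch with $k=O(h+\log(2nR/\varepsilon))$ words of $O(\log(nkR/\varepsilon))$ bits each.*

*Proof.* For part 1, choose one update for each reachable memory state. The chosen updates form an $\varepsilon$-net.

For part 2, first round each update to a smallest net $T$. This changes every convex combination by at most $\varepsilon$, and $w(T)\le\sqrt{2h}$ by (F1). Take $k$ to be a large constant multiple of $h+\log(2nR/\varepsilon)$. By (F4), Theorem 1 applies to the update set $T$ with $\rho=\min\{R,C\varepsilon\}$. Its error is at most $2C\varepsilon\sqrt{2h/k}\le\varepsilon$. $\square$

Linear sketches cannot achieve this. For the $\ell_\infty$ norm and $\varepsilon=1/4$ we have $h=O(\log D)$. However, the kernel of any $D/2$ linear measurements contains a unit vector with a coordinate of size at least $1/\sqrt2$.

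## 4 Space Lower Bounds Analysis

In this section we show that the remaining factor $\log n$ is necessary. Packing arguments cannot detect it, because they also apply to one-shot summaries. Wang (2025) proved an $\Omega(k\log n)$ bound for $k$ parallel counters that must all be accurate. We need a version in which the error is controlled only on average over directions.

The following lemma builds a stream whose sum is correlated with a Gaussian vector, while the final memory is independent of that vector.

**Lemma 6.** *Consider a deterministic automaton with finite memory that reads letters from a $k$-dimensional Euclidean space $E$. Its transitions are measurable and may depend on the time. Fix a starting time and memory, a vector $x\in E$, and integers $j\ge0$ and $\nu\ge1$.*

*There are a finite-valued random variable $\omega$, a random sequence of $\nu\ell(\omega)$ letters $a_t$, and a random vector $Z\in E$ with the properties below. The law of $\omega$ and the function $\ell$ depend only on $j$. Here $M$ is the final memory, $S=\nu^{-1}\sum_t(a_t-x)$, $b=\mathbb E[S\mid\omega,M]$, and $g$ is standard Gaussian in $E$.*

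- *(a) $\ell\le3^j$, $\mathbb E\ell=2^j$ and $\mathbb E\ell^2\le2\cdot4^j$.*
- *(b) $\mathbb E\sum_tf(a_t)=\nu2^j\,\mathbb Ef(x+\sqrt j\,g)$ for every measurable $f\ge0$.*
- *(c) $Z\sim\mathcal N(0,jI)$, and $Z$ is independent of $(\omega,M)$.*
- *(d) $\mathbb E[b\mid\omega]=0$ and $\mathbb E\|b\|^2\le8k\,4^j$.*
- *(e) $\mathbb E\langle S,Z\rangle\ge2^j\big(jk/2-8\,\mathsf H(M\mid\omega)\big)$.*

**Theorem 4.** *Suppose that $\mathcal U=-\mathcal U$, and that $\mathcal U$ and $\mathcal Q$ lie in the unit ball. Let $g$ be standard Gaussian in a $k$-dimensional subspace $E$, and put $\alpha=\mathbb E\gamma_K(g)$ and $\beta=\mathbb E\gamma_L(g)$. If $\varepsilon\le1$ and $\varepsilon\alpha\beta\le2^{-14}k$, then every deterministic algorithm for (1) uses at least*
$$\frac k{64}\big\lfloor\log_3(\varepsilon^2n/2)\big\rfloor$$
*bits, even if it is told the current time.*

*Proof.* Let $J=\lfloor\log_3(\varepsilon^2n/2)\rfloor$. We may assume that $J\ge1$. Put $T=768\alpha\sqrt J$. For $a\in E$, let $\bar a=a$ if $\gamma_K(a)\le T$, and let $\bar a=0$ otherwise.

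Let $N=\lfloor\varepsilon^{-2}\rfloor+1$. By independent sampling, every point of $K$ is at Euclidean distance less than $\varepsilon$ from an average of $N$ updates. By compactness, finitely many such blocks of updates suffice. We read a letter $a$ by feeding the algorithm the first block that approximates $\bar a/T$.

Apply Lemma 6 with $j=J$, $x=0$ and $\nu=1$. The resulting stream has at most $3^JN\le n$ updates. Multiplying the final output by $T\ell$ gives a function $\widehat S$ of $(\omega,M)$ with
$$\Big\|\widehat S-\sum_t\bar a_t\Big\|_{\mathcal Q}\le2\varepsilon T\ell.$$
By (c), $\mathbb E\langle\widehat S,Z\rangle=0$, and $Z$ is independent of $\ell$. Hence
$$\mathbb E\Big\langle\sum_t\bar a_t,Z\Big\rangle\le2\varepsilon T\,2^J\sqrt J\,\beta\le2^JJk/8.$$

It remains to bound the effect of truncation. We have $\mathbb E\|g\|^4\le3k^2$ and $\Pr[\gamma_K(g)>768\alpha]\le1/768$. So (b) and the Cauchy–Schwarz inequality give
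$$\mathbb E\sum_t\|a_t-\bar a_t\|^2\le2^JJk/16.$$
Since $\mathbb E[\ell\|Z\|^2]=2^JJk$, a second application of Cauchy–Schwarz gives
$$\mathbb E\sum_t\langle a_t-\bar a_t,Z\rangle\le2^JJk/4.$$
Thus $\mathbb E\langle S,Z\rangle\le\frac38\,2^JJk$. Comparing with (e) yields $\mathsf H(M\mid\omega)\ge Jk/64$. $\square$

## 5 Sparse and Multi-View Matrix Multiplication

We now apply both bounds to $p\ge2$ views in $\mathbb R^d$. Define
$$\mathcal T_s=\{x_1\otimes\dots\otimes x_p:\ \|x_i\|=1,\ \operatorname{nnz}(x_i)\le s\},\qquad w_s=\sqrt{s\log(ed/s)}.$$
We take $\mathcal U=\mathcal T_s$ and $\mathcal Q=\mathcal T_{s'}$. For $s'=d$, the error is measured in the spectral norm of the matrix or tensor. For smaller $s'$, only sparse directions are tested.

**Theorem 5.** *Fix $p\ge2$ and let $\kappa=w_sw_{s'}/\varepsilon$.*

1. *For every $n\ge2$, there is an $(\varepsilon,n)$-sketch with $k=O(\kappa+\log n)$ words of $O(\log(nk))$ bits each.*
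2. *Put $s_0=\min\{s,s'\}$. Suppose that*
$$s_0\ge\log_5d,\qquad Cd\log(ed/s_0)\le\kappa\le d^p,\qquad\kappa^3\le n\le e^\kappa.$$
*Then the deterministic space complexity of (1) is $\Theta(\kappa\log n)$ bits.*

*Proof.* For $a,b\in[-1,1]$ we have $1-ab\le(1-a)+(1-b)$. By induction, unit vectors satisfy
$$\|x_1\otimes\dots\otimes x_p-y_1\otimes\dots\otimes y_p\|^2\le\sum_i\|x_i-y_i\|^2.$$
So (F1) gives $w(\mathcal T_s)\le Cp\,w_s$. Theorem 2 proves part 1 and the upper bound in part 2.

For the lower bound, let $h_s=\max\{1,\lfloor\log_5(d/s)\rfloor\}$. Then $h_s\le s$ and $sh_s\ge cw_s^2$. A *block* is a tensor $B$ whose first $p-2$ indices are fixed and which, as a matrix in the last two indices, is supported on at most $h_s$ rows. We claim that
$$\gamma_K(B)\le3\sqrt{d/s}\,\|B\|. \tag{6}$$

There is a family of at most $d/s$ lines in $\mathbb R^{h_s}$ such that every unit vector is within $\frac12$ of one of them. For $h_s=1$ one line suffices, and otherwise we use a net of size at most $5^{h_s}$. Project each column of $B$ onto its nearest line, and split the columns of each line into groups of at most $s$.

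This produces at most $2d/s$ matrices with disjoint supports, each a multiple of an element of $\mathcal T_s$. By Cauchy–Schwarz, their norms sum to at most $\sqrt{2d/s}\,\|B\|$. The remainder is a block of norm at most $\|B\|/2$. Repeating the construction on the remainder and summing the geometric series proves (6).

Let $r=\lfloor c\kappa/d\rfloor$ for a small constant $c$. If $C$ is large enough, then $\max\{h_s,h_{s'}\}\le r\le d^{p-1}$. Let $E$ consist of the tensors whose first $p-1$ indices are among the first $r$ tuples in lexicographic order. Its dimension is $k=rd$.

An element of $E$ splits into at most $2r/h_s+1\le3r/h_s$ blocks. For a Gaussian element, each block has expected norm at most $\sqrt{h_sd}$. By (6) and its analogue for $s'$,
$$\alpha\le\frac{9k}{\sqrt{sh_s}},\qquad\beta\le\frac{9k}{\sqrt{s'h_{s'}}}.$$
Hence $\varepsilon\alpha\beta=O(k^2/\kappa)$, which is at most $2^{-14}k$ when $c$ is small. The hypotheses also give $\varepsilon\le1$ and $\varepsilon^2n\ge n/\kappa^2\ge n^{1/3}$. Theorem 4 now yields $\Omega(\kappa\log n)$ bits. $\square$

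Consider AMM with $s$-sparse rows. Give the normalized update $x_ty_t^\top/(\|x_t\|\|y_t\|)$ the weight $\|x_t\|\|y_t\|$. These weights sum to at most $\|\mathbf X\|_F\|\mathbf Y\|_F$. So the spectral error $\|\mathbf X\|_F\|\mathbf Y\|_F/m$ is achievable with
$$O\big(m\sqrt{sd\log(ed/s)}+\log n\big)$$
words, compared with $O(md)$ for COD and its sparse variant. The lower bound of Luo et al. (2021) does not apply here, because it places no sparsity restriction on the rows. For dense data, any fixed number of views needs only $O(md+\log n)$ words.

## 6 Conclusion

We have shown that the shrinkage behind FD and COD exists for arbitrary updates and linear queries. Its memory is governed by a product of two Gaussian widths. It attains the packing bound for Euclidean updates in every norm, and it is optimal in bits for sparse and multi-view AMM in the ranges of Theorem 5.

Three questions remain. The first is whether the same memory can be achieved with efficient updates. The second is whether the low-rank term in Lemma 1 has a general analogue. The third is whether Theorem 3 holds for every convex set of updates. Theorem 2 alone cannot settle this, since for coordinate updates and queries it exceeds the Misra–Gries word count by a factor $\log D$.

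## A The Proof of Lemma 2

Let $N$ be the dimension. Let $\xi$ have the law of $G-\theta$ given $G\in\mathcal C$, and put $\Sigma=\operatorname{Cov}\xi$. Since $\mathcal C$ is a cone, the quantity
$$\lambda^N\int_{\mathcal C}e^{-\|\lambda y-\theta\|^2/2}\,dy$$
does not depend on $\lambda>0$. Differentiating at $\lambda=1$ gives $N=\mathbb E\langle\xi+\theta,\xi\rangle$, that is,
$$N-\operatorname{tr}\Sigma=\|\mu\|^2+\langle\theta,\mu\rangle. \tag{7}$$
By (F2), we also have $\operatorname{tr}\Sigma\le N$.

Use the notation of (F3). Given $Y_t$, the vector $\xi$ is a Gaussian with covariance $(1+t)^{-1}I$, conditioned on the convex set $\mathcal C-\theta$. So (F2) gives $A_t\preceq(1+t)^{-1}I$, and therefore
$$\mathrm{mmse}'(t)\ge-\frac{\mathrm{mmse}(t)}{1+t}.$$
Thus $(1+t)\,\mathrm{mmse}(t)$ is nondecreasing, and it equals $\operatorname{tr}\Sigma$ at $t=0$. Integrating gives
$$\mathsf I(\xi;Y_t)\ge\tfrac12\operatorname{tr}\Sigma\,\log(1+t).$$

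The differential entropy of $Y_t$ is $\mathsf I(\xi;Y_t)+\frac N2\log(2\pi e)$, and $\mathbb E\|Y_t\|^2=t(\operatorname{tr}\Sigma+\|\mu\|^2)+N$. Hence
$$\begin{aligned}
\mathsf{KL}\big(Y_t\,\|\,\mathcal N(0,(1+t)I)\big)&=\frac N2\log(1+t)-\mathsf I(\xi;Y_t)+\frac{t\,(\operatorname{tr}\Sigma+\|\mu\|^2-N)}{2(1+t)}\\
&\le\frac{N-\operatorname{tr}\Sigma}2\log(1+t)+\frac{\|\mu\|^2}2.
\end{aligned}$$
For $t=\tau^{-2}$, the two laws on the left are the conditional and unconditional laws of $(\widetilde G-\theta)/\tau$. Substituting (7) completes the proof. $\square$

## B The Proof of Lemma 3

Let $\varphi(y)=\max_{z\in P}\langle y,z\rangle$. Let $G'=\widetilde G+\tau Z'$, where $Z'$ is another independent standard Gaussian, and put
$$\Delta=\varphi(G')-\langle z(G),G'\rangle\ge0.$$
Since $z(\widetilde G)$ is a maximizer at $\widetilde G$, we also have
$$\Delta\ge\langle z(\widetilde G)-z(G),G'\rangle\ge\tau\langle z(\widetilde G)-z(G),Z'\rangle.$$
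Taking the positive part and averaging first over $Z'$ gives
$$\mathbb E\Delta\ge\frac{\tau}{\sqrt{2\pi}}\,\mathbb E\|z(\widetilde G)-z(G)\|.$$

On the other hand, $\mathbb E\Delta=\mathbb E\varphi(G')-\mathbb E\varphi(G)$. The vector $G'$ has the same law as $G+(\sigma-1)(G-\mathbb EG)$, where $\sigma=\sqrt{1+2\tau^2}\le1+\tau^2$. Sublinearity of $\varphi$ and (2) give
$$\mathbb E\Delta\le(\sigma-1)\,w(P)\le\tau^2F(P).$$
The lemma follows because $\sqrt{2\pi}<3$. $\square$

## C The Proof of Lemma 6

We use induction on $j$. For $j=0$, feed $\nu$ copies of $x$, and take $\omega$ constant, $\ell=1$ and $Z=0$.

**Construction.** Suppose that the lemma holds for $j$. Draw a standard Gaussian $\xi\in E$ and an independent fair bit $\chi$.

Run the level-$j$ construction with parameters $(x+\xi,\nu)$, and call its variables $\omega_1,\ell_1,M_1,S_1,b_1$ and $Z$. By (c), $Z$ is independent of $(\xi,\omega_1,M_1)$.

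From the resulting time and memory, run the level-$j$ construction with parameters $(x+\xi,2\nu)$. Sample this second run from its conditional law given that its Gaussian vector equals the same $Z$. Call its variables $\omega_2,\ell_2,M_2,S_2,b_2$. Given $(\xi,\omega_1,M_1)$, the second run has its prescribed law, and $(\omega_2,M_2)$ is independent of $Z$ and of the letters of the first run.

Put $\mathcal G=(\xi,\chi,\omega_1,M_1,\omega_2,M_2)$. It follows that $Z$ is independent of $\mathcal G$, and that $\mathbb E[S_i\mid\mathcal G]=b_i$ for $i=1,2$.

The new stream is the first run, followed by the second run if $\chi=1$. Let $M$ be its final memory and let $\omega=(\chi,\omega_1,\omega_2)$. Then
$$\ell=\ell_1+2\chi\ell_2,\qquad S=S_1+2\chi S_2+\ell\,\xi.$$

The variables $\xi,\chi,\omega_1,\omega_2$ are independent. Put $\iota=\mathsf I(\xi;M\mid\omega)=\mathsf I(\xi;\omega,M)$. Apply (F5) to the conditional law of $\xi$ given each value of $(\omega,M)$. This produces, from $\mathcal G$ and fresh randomness, a standard Gaussian $\zeta$ that is independent of $(\omega,M)$ and satisfies
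$$\mathbb E\|\xi-\zeta\|^2\le2\iota.$$
The new Gaussian vector is $Z+\zeta$.

**Properties (a)–(c).** Since $Z$ is independent of $(\mathcal G,\zeta)$, property (c) holds. In (b), each run contributes $\nu2^j\,\mathbb Ef(x+\xi+\sqrt j\,g)$, which gives the claim. In (a), the first two statements are immediate, and
$$\mathbb E\ell^2=3\,\mathbb E\ell_1^2+2\cdot4^j\le2\cdot4^{j+1}.$$

**Property (d).** Let $u=\mathbb E[S\mid\mathcal G]=b_1+2\chi b_2+\ell\xi$. The induction hypothesis gives
$$\mathbb E[b_1\mid\xi,\omega]=0,\qquad\mathbb E[b_2\mid\xi,\omega,M_1]=0.$$
Hence the three terms of $u$ are orthogonal, $\mathbb E[u\mid\omega]=0$, and
$$\mathbb E\|u\|^2\le(1+2)\,8k\,4^j+2k\,4^{j+1}=8k\,4^{j+1}.$$
Since $b=\mathbb E[u\mid\omega,M]$, property (d) follows.

**Property (e).** The same orthogonality gives $\mathbb E\langle u,\xi\rangle=2^{j+1}k$. By Cauchy–Schwarz,
$$\mathbb E\langle S,\zeta\rangle=\mathbb E\langle u,\zeta\rangle\ge2^{j+1}\big(k-4\sqrt{k\iota}\big)\ge2^{j+1}(k/2-8\iota).$$
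Put $H_1=\mathsf H(M_1\mid\xi,\omega_1)$ and $H_2=\mathsf H(M_2\mid\xi,\omega_1,M_1,\omega_2)$. The bit $\chi$ is independent of both runs, and $Z$ is independent of $\ell\xi$. So the induction hypothesis gives
$$\mathbb E\langle S,Z\rangle=\mathbb E\langle S_1,Z\rangle+\mathbb E\langle S_2,Z\rangle\ge2^{j+1}\Big(\frac{jk}2-8\cdot\frac{H_1+H_2}2\Big).$$
Finally, $M$ equals $M_1$ or $M_2$ according to $\chi$, and so
$$\mathsf H(M\mid\omega)=\iota+\mathsf H(M\mid\xi,\omega)\ge\iota+\frac{H_1+H_2}2.$$
Adding the bounds on $\mathbb E\langle S,\zeta\rangle$ and $\mathbb E\langle S,Z\rangle$ proves (e) at level $j+1$. $\square$
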